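# Attraction of a Shifted Primal-Dual Penalty-Barrier Method to Nondegenerate Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods with first-order guarantees are often expected to avoid strict saddle points unless the data are exceptional. This is shown to be false for the shifted primal-dual penalty-barrier method of Gill, Kungurtsev and Robinson, when the inertia is corrected by adding $\delta_kI$ to the Hessian. Fix an interval $[\delta_{\min},\delta_{\max}]\subset(0,\infty)$ and any parameters of the method with Armijo constant below $1/2$ and multiplier safeguards above $1$. A quadratic program in four variables is constructed on which the method converges, from an open set of starting values, to a point that strictly *maximizes* the objective on the active constraints. Linear independence and strict complementarity hold at this point. Convergence occurs for *every* sequence of corrections in the interval, and it persists under all sufficiently small $C^2$ perturbations of the problem. The cause is a four-phase schedule of multiplier updates generated by the method's own tests. For the linearized iteration, every schedule of period one or two is shown to be unstable.

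**Key words.** nonlinear optimization, shifted barrier methods, primal-dual methods, inertia correction, strict saddle points, second-order conditions.

**AMS subject classifications.** 49M37, 65K05, 90C26, 90C30, 90C51

## 1. Introduction

This paper concerns the quality of the limit points found when the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)\ge0 \tag{NIP}$$

is solved by Algorithm PDB of Gill, Kungurtsev and Robinson [3]. The functions $f$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. The algorithm takes modified Newton steps on a penalty-barrier function, and revises its multiplier estimates whenever one of two residual tests is passed. Its convergence theorem [3, Theorem 4.2] gives first-order conditions only.

The algorithm uses no directions of negative curvature, so a second-order guarantee cannot hold for every starting point. There is, however, good reason to expect one for almost every starting point. Lee et al. [7] prove that a range of first-order methods avoid strict saddle points almost surely, and Muşat and Boumal [9] extend this to a line-search method. Hong, Lee and Razaviyayn [6] obtain such a result for an augmented Lagrangian method that takes one gradient step per multiplier update, with linear equality constraints and suitable parameters. Zhang and Tsiotras [12] show that inertia correction makes a class of saddle points unstable for a Newton method for games.

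Several negative results are known, but they depend on a degeneracy. Gould and Toint [5] exhibit barrier minimizers whose limit violates the strong second-order necessary condition. Nouiehed, Lee and Razaviyayn [10] show that projected gradient descent can reach a strict saddle point with positive probability. Strict complementarity fails in both examples. In [9, Remark 6], a single step maps an open set exactly onto a saddle point, an effect that disappears for almost every other step size.

The example given here has no such degeneracy. It draws on a familiar fact about switched systems: a product of unstable matrices may be stable (see, e.g., Liberzon [8]). The main task is to show that Algorithm PDB generates such a product by itself, whichever corrections in the given interval are used.

### 1.1. Contributions and organization of the paper

Let the corrections have the form $\delta_kI$ with $0<\delta_{\min}\le\delta_k\le\delta_{\max}$, and let the parameters satisfy the mild Assumption 2.1 below. (i) A quadratic program is constructed for which an open set of starting values is attracted to a KKT point with a negative-definite reduced Hessian. (ii) The same problem and starting values serve for all admissible sequences $\{\delta_k\}$, so adaptive or random choices do not help. In particular, the result applies to the Wächter–Biegler correction [11] with the parameter values used in [3]. (iii) The conclusion holds on a $C^2$-open set of problems. Thus [3, Theorem 4.2] cannot be strengthened to give even the weak second-order necessary condition for generic problems and starting values. (iv) It is shown that the linearized iteration is unstable for every update schedule of period one or two.

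The results concern exact arithmetic with no stopping tolerance. The constructed problem depends on the parameters and is badly scaled, its negative curvature is smaller in magnitude than $\delta_{\min}$, and the open sets are small. No claim is made about corrections with no positive lower limit, or about inertia-controlling factorizations such as [2].

Section 2 recalls the algorithm. Section 3 defines the quadratic program and analyzes one iteration. The main result, Theorem 4.1, is proved in Section 4. Section 5 treats schedules of period at most two, and Section 6 gives conclusions.

### 1.2. Notation and terminology

The constraint Jacobian is $J(x)$, and $H(x,y)$ is the Hessian of $f-y^Tc$ with respect to $x$. The vector of ones is $e$, a dot denotes a componentwise product, and $\|\cdot\|$ is the two-norm. A superscript $+$ marks a value after one iteration. The *reduced Hessian* is the restriction of $H$ to the null space of the active constraint gradients. The weak second-order necessary condition requires it to be positive semidefinite.

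## 2. The Shifted Primal-Dual Penalty-Barrier Method

The material of this section is from [3, Sections 2–5]. An iterate is $v=(x,s,y,w)$, with $t=s+\mu^Be>0$ and $w>0$. Given estimates $y^E,w^E$ and positive parameters $\mu^P,\mu^B$, the merit function is

$$
\begin{aligned}
M={}&f-(c-s)^Ty^E+\frac{\|c-s\|^2+\|c-s+\mu^P(y-y^E)\|^2}{2\mu^P}\\
&-\sum_i\mu^Bw_i^E\ln(w_it_i^2)+w^Tt .
\end{aligned}
$$

With $\pi^Y=y^E-(c-s)/\mu^P$, $\pi_i^W=\mu^Bw_i^E/t_i$ and $D_B=\operatorname{diag}(t_i/w_i)$, its gradient is

$$
\nabla M=\begin{pmatrix}\nabla f-J^T(2\pi^Y-y)\\ 2\pi^Y-y+w-2\pi^W\\ \mu^P(y-\pi^Y)\\ D_B(w-\pi^W)\end{pmatrix}. \tag{2.1}
$$

The search direction is defined by a matrix $\widehat H\approx H(x,y)$ and the equations

$$
\begin{aligned}
\widehat H\Delta x-J^T\Delta y&=-(\nabla f-J^Ty),\\
y+\Delta y&=w+\Delta w,\\
c+J\Delta x-s-\Delta s&=\mu^P(y^E-y-\Delta y),\\
w\cdot\Delta s+t\cdot(w+\Delta w)&=\mu^Bw^E .
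\end{aligned} \tag{2.2}
$$

Equivalently, $H^M\Delta v=-\nabla M$, where the symmetric matrix $H^M$ has the quadratic form

$$
\begin{aligned}
&\Delta x^T\widehat H\Delta x+\frac{\|J\Delta x-\Delta s\|^2+\|J\Delta x-\Delta s+\mu^P\Delta y\|^2}{\mu^P}\\
&\qquad+\sum_i\Big(\frac{2w_i}{t_i}\Delta s_i^2+2\Delta s_i\Delta w_i+\frac{t_i}{w_i}\Delta w_i^2\Big).
\end{aligned} \tag{2.3}
$$

The line search backtracks from the unit step until $t$ and $w$ are positive and the Armijo condition holds with constant $\eta$. The slack is then replaced by $\max\{s,\ c-\mu^P(y^E+\frac12(w-y))\}$.

The new iterate is tested using $\chi=\chi_{\rm feas}+\chi_{\rm stny}+\chi_{\rm comp}$, where

$$
\chi_{\rm feas}=\|c-s\|,\qquad \chi_{\rm stny}=\max\{\|\nabla f-J^Ty\|,\|y-w\|\},
$$

and $\chi_{\rm comp}=\|\min(q_1,q_2)\|$. Here $q_1=\max(|\min(s,w,0)|,|s\cdot w|)$. The only property of $q_2$ needed is $q_2\ge\mu^Be$, which gives $\chi_{\rm comp}=\|q_1\|$ at all the iterates considered below. There are two tolerances, $\chi^{\max}$ and $\tau$, and three types of iteration.

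- **O-iteration.** If $\chi\le\chi^{\max}$, then $(y^E,w^E)\leftarrow(y,w)$ and $\chi^{\max}$ is halved.
- **M-iteration.** Otherwise, suppose that
$$\max\Big\{\|\nabla_xM\|_\infty,\ \|\nabla_sM\|_\infty,\ \frac{\|\nabla_yM\|_\infty}{\mu^P},\ \frac{\|\nabla_wM\|_\infty}{\|D_B\|_\infty}\Big\}\le\tau. \tag{2.4}$$
Then $(y^E,w^E)\leftarrow(y,w)$, truncated in magnitude at $y_{\max}$ and $w_{\max}$. The parameter $\mu^P$ is halved if $\chi_{\rm feas}>\tau$. The parameter $\mu^B$ is halved if $\chi_{\rm comp}>\tau$ or $\max_i(-s_i)>\tau$. Finally, $\tau$ is halved.
- **F-iteration.** Otherwise, the estimates, parameters and tolerances are unchanged.

Slacks made infeasible by a reduction of $\mu^B$ must be reset, but none will occur here. An O- or M-iteration is called an *update*. A *phase* consists of the iterations after one update, up to and including the next.

**Assumption 2.1.** *The parameters satisfy $\eta<\frac12$, $y_{\max}>1$ and $w_{\max}>1$. Numbers $0<\delta_{\min}\le\delta_{\max}$ are given, and $\widehat H_k=H(x_k,y_k)+\delta_kI$ with $\delta_k\in[\delta_{\min},\delta_{\max}]$.*

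In the example, $\delta_k=0$ never gives a positive-definite $H^M$, so a correction is required at every iteration. The backtracking factor and the positive initial values $\mu_0^P,\mu_0^B,\chi_0^{\max},\tau_0$ are arbitrary.

## 3. A Quadratic Program with Three Blocks

The problem consists of three independent blocks, which interact only through the tests. The first contains the negative curvature. The second determines when updates occur. The third drives $\mu^P$ and $\mu^B$ down to prescribed values and then becomes negligible.

### 3.1. Definition of the problem

Let $r=\sqrt6/4$. Choose a unit vector $u\in\mathbb R^4$ such that

$$\chi_0^{\max}\|u\|_\infty/\tau_0\in\{2^ir:i\in\mathbb Z\}. \tag{3.1}$$

This is possible because $\|u\|_\infty$ takes every value in $[\frac12,1]$. Let $z_1,\dots,z_4$ be orthonormal coordinates for $x$, with $z_3=u^Tx$.

For $\bar c\in(0,\tau_0)$, consider the following recursion, started at $(\mu_0^P,\mu_0^B)$. At step $i=0,1,\dots$, each $\mu\in\{\mu^P,\mu^B\}$ is halved if

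$$\frac{\mu\,\bar c}{(\mu^P+\mu^B)\,2^{-i}\tau_0}>1. \tag{3.2}$$

The ratio never decreases, and it at least doubles when $\mu$ is not halved. Hence there is a first step $i_0$ at which both parameters are halved. Fix $\bar c$ outside the countable set for which a ratio can equal one, and let $\bar D$ be the value of $\mu^P+\mu^B$ just before step $i_0$.

For a large constant $K$ and a large integer $p$, define

$$
\kappa_1=1+\frac3K,\quad \kappa_2=1+\frac4K,\quad \Lambda=\frac{K\delta_{\min}}8,\quad \nu=\frac{\ln(1+K)}{\ln(12-16r)},
$$

$$
D_*=2^{-p}\bar D,\quad \beta=D_*^{3/4},\quad a=\frac{\beta^2}{D_*}=D_*^{1/2},\quad d=\frac{3}{4D_*},\quad \theta_0=\frac{2^{-p^2}\tau_0}{\|u\|_\infty}.
$$

Problem (QP) is the instance of (NIP) with

$$
\begin{gathered}
c_1=\sqrt{\kappa_1\nu aD_*}\,z_1+\sqrt{\kappa_2\Lambda D_*}\,z_2,\qquad c_2=\beta z_3,\qquad c_3=4^pz_4,\\
f=c_1+c_2+c_3-\frac{c_1^2}{2D_*}-\frac{\nu a}2z_1^2+\frac\Lambda2z_2^2+\frac d2c_3^2 .
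\end{gathered} \tag{QP}
$$

Two small constants $\epsilon_1,\epsilon_2$ appear in Section 4. The constants are chosen in the order $K,\epsilon_1,p,\epsilon_2$. Unless stated otherwise, order notation refers to $p\to\infty$ and is uniform in the iteration number and in $\{\delta_k\}$.

The origin is a KKT point with multiplier $e$, and $J$ has full row rank. On the line $c(x)=0$,

$$f=-\tfrac12\nu a(1-\kappa_1/\kappa_2)z_1^2,$$

so the reduced Hessian is negative. The Hessian in $(z_1,z_2)$ tends to $\operatorname{diag}(0,-\delta_{\min}/2)$ as $p\to\infty$, and the other blocks are convex. Therefore $\widehat H_k\succeq\frac14\delta_{\min}I$ for large $p$.

### 3.2. A single iteration

Suppose that $y=w$ and $y^E=w^E$, and write

$$\lambda=w-e,\qquad \lambda^E=w^E-e,\qquad \sigma=s/\mu^B,\qquad D=\mu^P+\mu^B.$$

The *linear step* is defined by

$$Hx^++\delta(x^+-x)=J^T\lambda^+,\qquad Jx^+=D(\lambda^E-\lambda^+), \tag{3.3}$$

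together with $\sigma^+=\lambda^E-\lambda^+$. Let $E_i$ be the largest of $|\lambda_i|$, $|\lambda_i^E|$, $|\sigma_i|$ and the value of $|\lambda_i^+|$ given by (3.3). Let $E=\max_iE_i$.

**Lemma 3.1.** *If $E$ is below a positive constant independent of $p$, then an iteration on* (QP) *has the following properties.*

(i) *The unit step satisfies (3.3) with each $\lambda_i^E$ changed by $O(E_i^2)$, and $\sigma_i^+=\lambda_i^E-\lambda_i^++O(E_i^2)$.*

(ii) *Along this step, $\nabla^2M\preceq(\frac32-\eta)H^M$. The step is accepted, no slack is reset, and no estimate is truncated.*

(iii) *At the new iterate, $\nabla_xM=\nabla f-J^Ty=-\delta\Delta x$, and the other three quantities in (2.4) are $O(E^2)$. Constraint $i$ contributes $O(DE_i)$ to $\chi_{\rm feas}$, $\chi_{\rm comp}$ and $\|s\|$.*

**Proof.** Fix a constraint and omit its index. Let $R=\sigma^+-(\lambda^E-\lambda^+)$. The last two equations of (2.2) give

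$$R=-\lambda\sigma^+-\sigma(\lambda^+-\lambda),\qquad c^+=D(\lambda^E-\lambda^+)+\mu^BR.$$

The first equation of (3.3) holds exactly. As the blocks are independent and $\widehat H\succ0$, it makes $c^+$ an increasing affine function of $\lambda^+$. Thus $\lambda^+$ differs from its value in the linear step by at most $|R|$. It follows that $|R|\le4E_i^2+3E_i|R|$, which proves (i).

Along the step, $\nabla^2M$ differs from $H^M$ in only two ways. The term $\delta I$ is absent. Also, the diagonal terms $2w_i/t_i$ and $t_i/w_i$ are replaced by $2\mu^Bw_i^E/\tilde t_i^2$ and $\mu^Bw_i^E/\tilde w_i^2$, where the tildes denote intermediate values. These are relative changes of size $O(E)$. The form (2.3) is at least

$$\frac13\sum_i\Big(\frac{w_i}{t_i}\Delta s_i^2+\frac{t_i}{w_i}\Delta w_i^2\Big),$$

so $\nabla^2M\preceq(1+O(E))H^M$. By Taylor's theorem, the Armijo condition holds whenever $\nabla^2M\preceq(2-2\eta)H^M$ along the step.

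Since $\sigma^+$ and $\lambda^+$ are $O(E)$, positivity is maintained, even if $\mu^B$ is halved, and there is no truncation. The new slack exceeds its reset value by $\mu^Py^+>0$. This proves (ii).

At the new iterate, $\pi^Y=y=w$ and $|\pi_i^W-w_i|=|\Delta w_i\Delta s_i|/t_i^+=O(E_i^2)$. Moreover, $c^+-s^+=\mu^P(\lambda^E-\lambda^+)$. Part (iii) follows from (2.1) and (i). ∎

### 3.3. The individual blocks

**The first block.** Let $D=D_*$ and $\ell=-\lambda_1^E$. Write $c_1/D_*=\xi+\zeta$, where $\xi$ and $\zeta$ are the terms in $z_1$ and $z_2$. The linear step gives

$$
\xi^+-\kappa_1\ell=\frac{\delta}{\delta-\nu a}(\xi-\kappa_1\ell),\qquad
\zeta^++\kappa_2\ell=\frac{\delta}{\delta+\Lambda}(\zeta+\kappa_2\ell),
$$

and an update replaces $\ell$ by $\ell+\xi^++\zeta^+$. A phase is therefore described by two numbers $b$ and $\varphi$, defined by products over its iterations:

$$1+Kb=\prod_k\frac{\delta_k}{\delta_k-\nu a},\qquad \varphi=\prod_k\frac{\delta_k}{\delta_k+\Lambda}. \tag{3.4}$$

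Put $Y=K(\xi-\kappa_1\ell)$, $Z=\zeta+\kappa_2\ell$ and

$$N_1=\max\{128|\xi|,\ |Y|,\ |Z|,\ |\sigma_1|\}.$$

The next result identifies a schedule under which the growth due to negative curvature cancels.

**Lemma 3.2.** *There are $K$ and $\epsilon_0>0$, independent of $p$, with the following property. Suppose that four consecutive phases of linear steps have values of $b$ within $\epsilon_0$ of $0,0,1,1$, and that the last two each contain at least two iterations. Then these phases multiply $N_1$ by at most $1/10$.*

**Proof.** Let primes denote values at the end of a phase. Then

$$\xi'=\xi+bY,\qquad \zeta'=-\kappa_2\ell+\varphi Z,\qquad \ell'=(1-\kappa_2)\ell+\xi'+\varphi Z.$$

Substitution gives

$$Y'=\xi-(3b+4/K)Y-\kappa_1K\varphi Z,\qquad Z'=\kappa_2(\ell'-\ell)+\varphi Z,$$

and $\sigma_1'=\ell'-\ell=bY+\xi-\kappa_2\ell+\varphi Z$.

Every phase has $K\varphi\le8\delta_{\max}/\delta_{\min}$. Hence, for bounded $b$, the phase map is

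$$(\xi',Y',Z',\sigma_1')=(\xi+bY,\ \ \xi-3bY-K\varphi Z,\ \ bY,\ \ bY),$$

up to a matrix that is $O(1/K)$ as $K\to\infty$. In a phase with at least two iterations, $K\varphi=O(1/K)$ as well.

With the $O(1/K)$ terms omitted, two phases with $b=0$ send any vector to $(\xi,\xi,0,0)$, whatever their values of $K\varphi$. Two phases with $b=1$ then give

$$(\xi,\xi,0,0)\mapsto(2\xi,-2\xi,\xi,\xi)\mapsto(0,8\xi,-2\xi,-2\xi).$$

The composite map multiplies $N_1$ by at most $1/16$. The result follows by continuity, uniformly over the bounded values of $K\varphi$. ∎

This value of $K$ is fixed from now on.

**The second block.** For any $D$, Lemma 3.1 gives

$$c_2^+=c_2+\beta^2\lambda_2^+/\delta,\qquad \lambda_2^+=\lambda_2^E-c_2^+/D+O(E_2^2). \tag{3.5}$$

Define

$$g=-\beta\lambda_2,\qquad g^E=-\beta\lambda_2^E,\qquad \widehat g=-\beta(\lambda_2^E-c_2/D_*).$$

Thus $g=u^T(\nabla f-J^Ty)$, and $g^E$ is the value of $g$ at the preceding update. If $D=D_*$, then up to errors $O(\beta E_2^2)$,

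$$
g^+=\frac{\widehat g}{1+a/\delta},\qquad
\widehat g^{\,+}=\begin{cases}g^+&\text{after an F-iteration},\\ 2g^+-g^E&\text{after an update}.\end{cases} \tag{3.6}
$$

The residual $g$ therefore decays slowly within a phase. Each phase starts from the linear extrapolation of the last two terminal residuals.

**The third block.** Define

$$N_3=\max\{|\lambda_3|,|\lambda_3^E|,|\sigma_3|,|c_3|/D\},\qquad \rho=\frac{dD}{1+dD}.$$

The first equation of (3.3) reads $\lambda_3^+=dc_3^++16^{-p}\delta(c_3^+-c_3)$. If $N_3=O(8^{-p})$, Lemma 3.1 gives

$$\lambda_3^+=\rho\lambda_3^E,\qquad c_3^+/D=(1-\rho)\lambda_3^E,\qquad \sigma_3^+=(1-\rho)\lambda_3^E, \tag{3.7}$$

each with error $O(8^{-p}N_3)$. The block contributes $4^{-p}\delta|c_3^+-c_3|$ to the Lagrangian gradient. If $D=D_*$, then $\rho=3/7$.

## 4. Convergence to the Saddle Point

To allow for perturbations, the tests are given a small amount of freedom. A *relaxed run* is a run on (QP) in which each comparison with $\chi^{\max}$ or $\tau$ may use that tolerance multiplied by any factor in $[1-1/p,1+1/p]$. The stored tolerances are not affected.

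### 4.1. The periodic regime

For $0<\theta\le\theta_0$, let $\mathcal T(\theta)$ be the set of states of the algorithm that satisfy

$$D=D_*,\qquad y=w=y^E=w^E,\qquad \chi^{\max}=r\theta/2,\qquad \tau=\|u\|_\infty\theta/2,$$

and, for one choice of sign,

$$
\begin{gathered}
\|(g,\widehat g)\mp\theta(r,2r-1)\|_\infty\le\epsilon_1\theta,\qquad |\sigma_2|\le\theta/\beta,\\
N_1\le\epsilon_2\theta,\qquad D_*N_3\le\theta/p .
\end{gathered} \tag{4.1}
$$

Let $\mathcal T'(\theta)$ be defined in the same way, with the four right-hand sides of (4.1) halved.

**Lemma 4.1.** *Let $\epsilon_1$ be sufficiently small, $p$ sufficiently large, and $\epsilon_2$ sufficiently small. Then every relaxed run from $\mathcal T(\theta)$ reaches $\mathcal T'(\theta/4)$ after four phases. It takes $O(1/a)$ unit steps and does not change $\mu^P$ or $\mu^B$. Its distance from the KKT point remains at most $C\theta$, where $C$ may depend on $p$.*

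**Proof.** The following estimates hold inductively over four phases and at most $O(1/a)$ iterations.

For the second block, $E_2=O(\theta/\beta)$. The accumulated error in (3.6) is then $O(\theta^2/(a\beta))=o(\theta)$. The block contributes $O(D_*\theta/\beta)=o(\theta)$ to the feasibility and complementarity tests.

By (3.7), $N_3$ does not increase, so the third block contributes $o(\theta)$ to every test. For fixed $p$, the first block contributes at most a constant multiple of $\epsilon_2\theta$. Choose $\epsilon_2$ so that this is below $\theta/p$. Lemma 3.1 then applies and gives

$$\chi=|g|+o(\theta),\qquad \|\nabla_xM\|_\infty=\|u\|_\infty|g|+o(\theta). \tag{4.2}$$

All the other quantities compared with $\tau$ are $o(\theta)$. Hence $\mu^P$ and $\mu^B$ are not reduced. Up to an error $o(\theta)$, a phase ends as soon as $|g|\le\max\{\chi^{\max},\tau/\|u\|_\infty\}$, with the O-test having priority.

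Take the upper sign in (4.1), the other case being symmetric. In units of $\theta$, the recurrence (3.6) gives the following table, with errors $O(\epsilon_1)+o(1)$.

| Phase | $\chi^{\max}$ | $\tau/\lVert u\rVert_\infty$ | Initial $\widehat g$ | Final $g$ | Update |
|---|---|---|---|---|---|
| 1 | $r/2$ | $1/2$ | $2r-1$ | $2r-1$ | O |
| 2 | $r/4$ | $1/2$ | $3r-2$ | $3r-2$ | M |
| 3 | $r/4$ | $1/4$ | $4r-3$ | $-1/4$ | M |
| 4 | $r/4$ | $1/8$ | $3/2-3r$ | $-r/4$ | O |

As $r=0.61237\ldots$, the four rows follow from the strict inequalities

$$
0<2r-1<\tfrac r2,\qquad \tfrac r4<2-3r<\tfrac12,\qquad \tfrac r4<\tfrac14<3-4r,\qquad \tfrac18<\tfrac r4<3r-\tfrac32 .
$$

The first two phases have one iteration each. In the last two, $|g|$ decreases by factors $1/(1+a/\delta_k)=1-o(1)$ until it reaches the larger tolerance. These phases have between two and $O(1/a)$ iterations, and their final values have errors $o(1)$ only.

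At the end of the fourth phase, therefore,

$$(g,\widehat g)=-\tfrac\theta4(r,2r-1)+o(\theta),\qquad \beta|\sigma_2|=\tfrac\theta4(1-r)+o(\theta).$$

Both tolerances have been divided by four. As $1-r<\frac12$, the second block meets the conditions for $\mathcal T'(\theta/4)$.

The identity $r^2=3/8$ implies that the last two phases reduce $|g|$ by the same factor:

$$\frac{3-4r}{1/4}=\frac{3r-3/2}{r/4}=12-16r .$$

In each of them, (3.4) and (3.6) give

$$
\ln(1+Kb)=(\nu+o(1))\sum_k\ln\Big(1+\frac a{\delta_k}\Big)=\ln(1+K)+O(\epsilon_1)+o(1).
$$

This estimate does not depend on the individual values of $\delta_k$. In the first two phases, $b=O(a)$.

Lemma 3.2 now applies for small $\epsilon_1$ and large $p$. For fixed $p$, the nonlinear errors in the first block are quadratic in $N_1$. Thus $N_1$ is multiplied by at most $1/8$ if $\epsilon_2$ is small enough. Finally, (3.7) shows that $N_3$ is multiplied by at most $\frac47(\frac37)^3+o(1)<\frac18$. ∎

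### 4.2. The initial iterations

Let $h_0=2^{-4p}\bar c$, and consider the starting values

$$
\begin{gathered}
z_1=z_2=z_3=0,\qquad c_3=h_0,\qquad s=c(x),\\
y=w=y^E=w^E=\big(1,\ 1-1.1\,\theta_0/\beta,\ 1+dh_0\big).
\end{gathered} \tag{4.3}
$$

Two of these slacks are zero, which causes no difficulty in the formulas. The open set in Theorem 4.1 will consist of nearby values with $s>0$, as [3] requires.

**Lemma 4.2.** *For large $p$, every relaxed run from (4.3) reaches $\mathcal T'(\theta_0)$ in $O(p^2+1/a)$ unit steps.*

**Proof.** The first block starts at its KKT values and remains there. It will be shown that the run begins with $O(p^2)$ consecutive updates, during which $D\ge D_*$. The next two paragraphs give estimates that hold inductively over those iterations.

For the second block, let $\bar\lambda=1.1\,\theta_0/\beta$. By (3.5), $|c_2|/D=O(ka\bar\lambda)$ after $k$ iterations. The total change in $\lambda_2$ is $O(k^2a\bar\lambda+k\bar\lambda^2)=o(\bar\lambda)$. Hence

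$$g=(1.1+o(1))\theta_0,\qquad \widehat g=(1.1+o(1))\theta_0. \tag{4.4}$$

The contribution of this block to any test is at most $2^{-p^2+O(p)}$.

For the third block, put $h=\lambda_3^E/d$. As $\rho\ge3/7$ and $1-\rho=\Omega(2^{-p})$, the relations (3.7) preserve the inequality $N_3\le4\lambda_3^E$, even when a parameter is halved. Their relative errors are therefore $O(4^{-p})$. To this relative accuracy, the block contributes

$$\rho h\,\mu^P/D\ \text{ to }\chi_{\rm feas},\qquad \rho h\,\mu^B/D\ \text{ to }\chi_{\rm comp},\qquad \rho h\ \text{ to }\chi, \tag{4.5}$$

and an update multiplies $h$ by $\rho$. Also, $s_3>0$ and $h$ is decreasing. The O-test then gives the invariant

$$h\le2.1\,\chi^{\max}. \tag{4.6}$$

*Stage 1: reduction of $D$ to $D_*$.* The left-hand side of (2.4) is $O(2^{-6p})$. Thus every iteration is an update as long as $\tau\ge2^{-5p-i_0}\tau_0$. The run starts with $4p+O(1)$ O-iterations, during which $h=(1+o(1))h_0$.

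After an M-iteration, $h\ge(1-o(1))\chi^{\max}$, because the O-test has failed. While $D\ge2D_*$, it holds that $\rho\ge3/5$, and each O-iteration multiplies $h/\chi^{\max}$ by at least $1.19$. Since $0.59\,(1.19)^4>1.1$, at most four O-iterations separate consecutive M-iterations.

Number the M-iterations from zero. Up to number $4p+i_0$, the parameters follow a fixed finite pattern and $\rho h=(1+o(1))h_0$. Indeed, (4.5) shows that the first $4p$ M-iterations change neither parameter, and that number $4p+i$ reproduces step $i$ of (3.2) for $0\le i\le i_0$.

Next, M-iteration $4p+i_0+l$ halves both parameters for $0\le l<p$. To verify this inductively, note that the two test ratios are their values in (3.2) at step $i_0$, multiplied by $(1+o(1))2^l\rho h/h_0$. The bound on consecutive O-iterations gives

$$\frac{\rho h}{h_0}\ge(1-o(1))\prod_{j=0}^{l}\Big(1+\tfrac43\,2^{j-p}\Big)^{-5}.$$

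The right-hand side is $1-o(1)$ for $l\le p/2$, and is bounded away from zero for all $l<p$. Both ratios therefore exceed one by a fixed margin. After $O(p)$ iterations in total, $D=D_*$ and $\tau=2^{-5p-i_0}\tau_0$.

*Stage 2: decay of the third block.* Now $\rho=3/7$, so (4.6) gives $\rho h\le0.9\,\chi^{\max}$. Every iteration is an O-iteration while $\chi^{\max}\ge2^{-p^2/2}$, and each multiplies $h/\chi^{\max}$ by $6/7+o(1)$. There are $p^2/2-O(p)$ such iterations, after which

$$h\le2^{-p}\min\{\chi^{\max},\tau\}.$$

This inequality persists, because every later update multiplies $h$ by less than $1/2$. From this point the tests are decided by $g$, as in (4.2), and neither parameter is reduced.

*Stage 3: entry into the cycle.* By (3.1), (4.4) and the inequalities $r<1.1<2r$, O-iterations continue until $\chi^{\max}=r\theta_0$. They are followed by M-iterations until $\tau/\|u\|_\infty=\theta_0$. This completes the $O(p^2)$ consecutive updates.

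Two further phases follow, and the estimates in the proof of Lemma 4.1 apply to them. In units of $\theta_0$, and up to $o(1)$, the first starts at $1.1$ and ends with an M-iteration at $g=1$. The second starts at $2-1.1=0.9$ and ends with an O-iteration at $g=r$.

At that point $\widehat g=(2r-1+o(1))\theta_0$ and $\beta|\sigma_2|=(1-r+o(1))\theta_0$. Moreover, $N_1=0$ and $D_*N_3\le3h=O(2^{-p}\theta_0)$. The state lies in $\mathcal T'(\theta_0)$. ∎

### 4.3. The main result

The constants are now fixed so that both lemmas hold. Let $\mathcal B$ be the closed unit ball of $\mathbb R^4$.

**Theorem 4.1.** *Under Assumption 2.1, there are a neighborhood $\mathcal N$ of the functions of* (QP) *in $C^2(\mathcal B)$, and a nonempty open set $\mathcal V$ of starting values $(v_0,y_0^E,w_0^E)$ with $s_0,w_0,w_0^E>0$, such that the following hold.*

(i) *Every problem in $\mathcal N$ has a KKT point $x^*$ at which all three constraints are active, their gradients are linearly independent, the multipliers $y^*$ are positive, and the reduced Hessian is negative definite.*

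(ii) *For every problem in $\mathcal N$, every starting value in $\mathcal V$, and every sequence $\{\delta_k\}\subset[\delta_{\min},\delta_{\max}]$, the iterates of Algorithm PDB converge R-linearly to $(x^*,0,y^*,y^*)$.*

(iii) *In each such run, all steps are unit steps, $\mu^P$ and $\mu^B$ change finitely often, and the matrices $H_k^M$ are bounded and uniformly positive definite. At no iterate does the choice $\delta_k=0$ make $H_k^M$ positive definite.*

**Proof.** In this proof, constants may depend on $p$. Let the problem be at $C^2$ distance at most $\epsilon$ from (QP). The map $(x,y)\mapsto(\nabla f-J^Ty,c)$ is $C^1$-close to a nonsingular affine map near $(0,e)$. It therefore has a zero $(x^*,y^*)$ within $O(\epsilon)$ of that point. Part (i) follows by continuity.

Let $X$ denote the deviation of $(v,y^E,w^E)$ from its KKT value, and let $\bar X$ denote such a deviation for (QP). For both problems, $\nabla M$ and the residuals of (2.2) vanish at zero deviation. Their derivatives at equal deviations differ by $O(\epsilon)$. The matrices of (2.2) are uniformly nonsingular near the runs of Lemmas 4.1 and 4.2. Unit steps with the same $\delta,\mu^P,\mu^B$ thus satisfy

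$$\|X^+-\bar X^+\|\le C\big(\|X-\bar X\|+\epsilon\|\bar X\|\big), \tag{4.7}$$

uniformly in $\delta$. The same bound holds for the differences between the quantities compared with $\chi^{\max}$ and $\tau$.

The conditions verified in Lemma 3.1(ii) hold with fixed margins; in particular, $\frac32-\eta<2-2\eta$. If $\epsilon$ and $\|X-\bar X\|$ are small, the unit step is therefore accepted for the perturbed problem, with no reset or truncation.

Suppose that the deviation and parameters of a perturbed run lie in $\mathcal T(\theta)$. Start a companion run on (QP) with the same deviation, the same $\delta_k$, and the same outcomes of all tests. Over the bounded number of steps allowed by Lemma 4.1, induction with (4.7) shows that the deviations and tested quantities differ by at most $C\epsilon\theta$. For small $\epsilon$, independently of $\theta$, this is less than $\min\{\chi^{\max},\tau\}/p$.

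The companion is consequently a relaxed run, and reaches $\mathcal T'(\theta/4)$. The margins between $\mathcal T'$ and $\mathcal T$ are proportional to $\theta$, so the perturbed run reaches $\mathcal T(\theta/4)$ if $\epsilon$ is small enough. The equalities $y=w=y^E=w^E$ hold because the last iteration is a unit step followed by an update.

The same comparison applies to the bounded initial segment of Lemma 4.2, with the companion started at (4.3). Every perturbed run that starts in a sufficiently small open neighborhood of (4.3) therefore reaches $\mathcal T(\theta_0)$. Let $\mathcal V$ be the part of this neighborhood in which $s_0>0$.

By induction, the run visits $\mathcal T(4^{-l}\theta_0)$ for every $l$. The cycles have bounded length, and the deviation during cycle $l$ is $O(4^{-l})$. The run does not terminate: by (2.1), $\nabla M=0$ would imply $\nabla f-J^Ty=0$, whereas the component of this vector along $u$ is never zero. This proves (ii).

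The ratios $t_i/w_i$ are bounded above and away from zero, and $\widehat H_k$ is uniformly positive definite. The assertions about $H_k^M$ follow from (2.3). If $\delta_k=0$, the form (2.3) is negative for nonzero $\Delta x$ in the null space of $J(x_k)$ and $\Delta s=\Delta y=\Delta w=0$. ∎

Part (ii) holds for all sequences simultaneously, so $\delta_k$ may be random or may depend on the history of the run.

For example, the inertia correction of Wächter and Biegler [11, Algorithm IC] tries $\delta=10^{-4}$ at the first correction. At later corrections it starts from $\max\{10^{-20},\delta_{\rm last}/3\}$. With $[\delta_{\min},\delta_{\max}]=[10^{-20},10^{-4}]$, part (iii) shows that zero is always rejected and the first positive trial is always accepted. The parameters of [3, Table 1] satisfy Assumption 2.1, so the theorem applies to this combination. It also applies to rules that restart from a fixed positive trial value, as in [1, Algorithm 4].

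## 5. Schedules of Period One or Two

This section shows that the attraction cannot be detected by linearizing one phase, or even two. Consider any KKT point at which all $m$ constraints are active and $y^*>0$. Let $H$ and $J$ be evaluated there, and define

$$D=\mu^PI+\mu^B\operatorname{diag}(y^*)^{-1},\qquad A=H+J^TD^{-1}J.$$

Let $x$ denote the primal error and let $\ell=y^*-y^E$. As in (3.3), the linearized unit step is

$$(A+\delta_kI)x^+=\delta_kx-J^T\ell,$$

and an update replaces $\ell$ by $\ell+D^{-1}Jx^+$. A *phase map* is the linear map of $(x,\ell)$ formed by one or more steps and one update, with $\delta_k>0$ and $A+\delta_kI\succ0$.

The proof below finds an eigenvalue from a change of inertia, a device used for a single gradient step in [6].

**Theorem 5.1.** *If $J$ has full row rank and the reduced Hessian has a negative eigenvalue, then the product of any two phase maps has a real eigenvalue greater than one.*

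**Proof.** A phase has the form $x'=x-B(Ax+J^T\ell)$, where

$$B=\sum_k(A+\delta_kI)^{-1}\prod_{j<k}\delta_j(A+\delta_jI)^{-1}\succ0.$$

With $X=(x,\ell)$, the phase is equivalent to $\Gamma X'+P(X'-X)=0$, where

$$\Gamma=\begin{pmatrix}H&J^T\\ J&0\end{pmatrix},\qquad P=\begin{pmatrix}B^{-1}-A&0\\0&-D\end{pmatrix}.$$

The Schur complement of $-D$ in $\Gamma+P$ is $B^{-1}$. Thus $\Gamma+P$ is nonsingular and has exactly $m$ negative eigenvalues. The number of negative eigenvalues of $\Gamma$ is $m$ plus that of the reduced Hessian [4]. Hence $\Gamma$ is negative definite on a subspace $\mathcal U$ of dimension $m+1$.

Let $P_1,P_2$ correspond to the two phases. For $\alpha>1$, define the symmetric matrix

$$S(\alpha)=\frac1{\alpha^2-1}\begin{pmatrix}\alpha^2\Gamma&\alpha\Gamma\\ \alpha\Gamma&\alpha^2\Gamma\end{pmatrix}+\begin{pmatrix}P_1&0\\0&P_2\end{pmatrix}.$$

For large $\alpha$, it has exactly $2m$ negative eigenvalues.

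Take $U\in\mathcal U$ and $V\in\{0\}\times\mathbb R^m$. As $V^T\Gamma V=0$, the quadratic form of $S(\alpha)$ at $(U+V,U-V)$ is

$$\frac{2\alpha}{\alpha-1}U^T\Gamma U+(U+V)^TP_1(U+V)+(U-V)^TP_2(U-V).$$

For $U=0$ this is negative definite in $V$. The coefficient of the first term tends to infinity as $\alpha\downarrow1$. For $\alpha$ near one, the form is therefore negative definite on a subspace of dimension $2m+1$.

It follows that $S(\alpha)$ has a nonzero null vector $(d_1,d_2)$ for some $\alpha>1$. Set

$$X_0=\frac{d_1+\alpha d_2}{\alpha^2-1},\qquad X_1=X_0+d_1,\qquad X_2=X_1+\alpha d_2=\alpha^2X_0.$$

The two block rows give $\Gamma X_i+P_i(X_i-X_{i-1})=0$ for $i=1,2$. If $X_0=0$, then $X_1=X_2=0$ and $d_1=d_2=0$, a contradiction. Thus $X_0$ is an eigenvector of the product, with eigenvalue $\alpha^2$. ∎

## 6. Conclusions

It has been shown that Algorithm PDB, with corrections $\delta_kI$ confined to a compact positive interval, can converge to a nondegenerate point that maximizes the objective on the active constraints. The failure occurs on open sets of problems and starting values, for all admissible corrections, and under the hypotheses of the existing convergence theory. Under those hypotheses, the first-order conclusion cannot be upgraded to a generic or almost-sure second-order conclusion.

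Each phase in the example is linearly unstable when repeated, as is each pair of phases. Stability arises from the order in which the O- and M-tests arrange them. A second-order guarantee would therefore require a change to the method, such as the use of negative curvature or a restriction on the update schedule. Whether the same failure occurs with inertia-controlling factorizations is left open.
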